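# WHAT A WARP-SPEED MONTE CARLO EXPERIMENT REPORTS WHEN THE BOOTSTRAP FAILS

Claude

*Autonomous unpublished manuscript*

The Warp-Speed method evaluates a bootstrap interval by pooling one resample from each simulated sample. We study it for unstudentized roots whose limit, in the sample and in the resamples, is a fixed function of a Gaussian element. Suppose this function is locally bounded or semialgebraic on a Euclidean space, or is uniformly continuous, or is continuous and homogeneous of positive degree. Then the method reports nominal coverage at all levels only if the bootstrap is consistent. The direction of the reported error can nevertheless be wrong. For cube-root M-estimators of a scalar parameter, a one-sided basic interval with nominal error $\alpha$ has asymptotic error $\alpha^{1/8+o(1)}$ as $\alpha\to0$, while the method reports $\alpha^{3+2\sqrt2+o(1)}$.

## 1. INTRODUCTION

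A simulation study is often the first evidence on whether a bootstrap procedure works, and nested simulation is expensive. Giacomini, Politis, and White (2013; henceforth GPW), building on White (2000) and Davidson and MacKinnon (2007), remove the inner loop. Their Warp-Speed method draws one resample per simulated sample and takes a common critical value from the pooled bootstrap roots. They prove that it reports nominal coverage when the bootstrap is consistent. They also caution that the method sees only the expectation of the bootstrap distribution, and so may overlook a failure in which that distribution remains random.

This raises two questions. Can a bootstrap failure really hide from the method? And when the method reports a coverage error, does the error have the right sign?

We answer both for roots $\tau_n(\hat\theta_n-\theta)$ whose limit is $\phi(Z)$ and whose bootstrap limit is $\phi(Z+\tilde Z)-\phi(Z)$, where $Z$ and $\tilde Z$ are independent copies of a Gaussian element. Many standard examples of bootstrap failure have this form, including parameters on a boundary, maxima, pretest estimators, weak instruments, and the maximum score estimator.

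The first answer is reassuring. Let $\phi$ be locally bounded or semialgebraic on $\mathbb R^p$, or uniformly continuous, or continuous and homogeneous of positive degree. We show that the two limits have the same unconditional law only if $\phi$ is linear, in which case the bootstrap is consistent. A failure therefore shows up at some nominal level in an experiment at a single design. Some restriction is needed: we construct an unbounded $\phi$ on a Euclidean space that passes the experiment exactly although the bootstrap fails.

The second answer is not reassuring. Consider cube-root M-estimators, or continuous homogeneous limits of degree below one that take both signs. At all small nominal errors, one-sided basic intervals undercover and the experiment reports that they overcover. We find the exact exponent of the true error in the homogeneous case, and of both errors for cube-root estimators of a scalar. The effect is also visible at conventional levels. In Section 5 a nominal 95% interval covers 22% of the time and is reported to cover more than 99.8% of the time.

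Earlier characterizations of bootstrap consistency start from more information than the pooled law. Dümbgen (1993), Fang and Santos (2019), and Chen and Fang (2019) study the conditional bootstrap law for nondifferentiable or degenerate functionals. In particular, Fang and Santos show that with a Gaussian limit, consistency is equivalent to linearity of the directional derivative. Beran (1997) characterizes consistency in locally asymptotically normal models through equivariance and independence. Bücher and Kojadinovic (2019) give a general unconditional criterion, which uses the joint law of two replicates. In our setting the marginal law of one replicate suffices. The underlying equation is a relative of the probabilistic Cauchy equation $f(X+Y)\overset d=f(X)+f(Y)$ of Azmoodeh, Beelders, and Mishura (2024).

Inconsistency under cube-root asymptotics is due to Abrevaya and Huang (2005) and Léger and MacGibbon (2006). For the Grenander estimator, see Kosorok (2008) and Sen, Banerjee, and Woodroofe (2010), who also work with unconditional bootstrap limits. Undercoverage is familiar from simulations: Cattaneo, Jansson, and Nagasawa (2017) find about 64% coverage at the 95% level for maximum score. To our knowledge, neither the exponents nor the reversal of sign has been established before. Work on the single-resample device itself, such as Chang and Hall (2015) and Davidson and Monticini (2018), concerns its ability to refine the bootstrap.

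Section 2 fixes notation and describes the mechanism informally. Section 3 treats detection, and Section 4 treats the direction of the error. Section 5 gives examples, three of which mark the limits of Section 3. Proofs are in the Appendix.

## 2. HEURISTICS

Let $\hat\theta_n$ estimate a scalar $\theta_P$, and let $R_n\equiv\tau_n(\hat\theta_n-\theta_P)$. The bootstrap roots $R^*_{n,b}\equiv\tau_n(\hat\theta^*_{n,b}-\hat\theta_n)$, $b=1,2,\dots$, are independent given the sample, with conditional distribution function $\hat J_n$ and quantiles $\hat q_n(\cdot)$. We consider the one-sided basic interval
$$\{\theta:\tau_n(\hat\theta_n-\theta)\le\hat q_n(1-\alpha)\},$$
whose nominal error is $\alpha$.¹ The two kinds of experiment measure different things.

- *Standard experiment.* Each sample is compared with its own bootstrap quantile. The experiment estimates the true error $r_n(\alpha)\equiv P\{R_n>\hat q_n(1-\alpha)\}$.
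- *Warp-Speed experiment.* Each of $K$ independent samples contributes one bootstrap root. The reported error $w_{n,K}(\alpha)$ is the fraction of the $K$ sample roots that exceed the empirical $(1-\alpha)$-quantile of the $K$ bootstrap roots.

We write $r(\alpha)$ for any limit point of $r_n(\alpha)$ as $n\to\infty$, and $w(\alpha)$ for any limit point of $\mathbb Ew_{n,K}(\alpha)$ as $\min(n,K)\to\infty$. Our results hold for every choice of limit points. Under the continuity conditions of GPW's Corollary 2, $w_{n,K}(\alpha)$ converges in probability to $w(\alpha)$.

To see why failures are hard to hide, ask how $\phi(Z+\tilde Z)-\phi(Z)$ can be very large. The first input $Z$ can help by moving $\tilde Z$ toward the region where $\phi$ is large, but $\phi(Z)$ is then subtracted. When $\phi$ is linear these effects cancel. Otherwise some values of $Z$ help more than they cost, in one tail or the other, and that tail of the pooled law is too heavy. The experiment then reports overcoverage.

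The true error is governed by something else. At rates slower than $\sqrt n$, the function $\phi$ flattens away from the origin. Samples with a large estimation error then have short bootstrap intervals, and these are the samples that miss. Pooling gives them the large critical values produced by other samples.

## 3. DETECTION AT A SINGLE DESIGN

**Assumption 3.1** (Gaussian limit). There are a separable Banach space $\mathbb D$, a centered Gaussian element $Z$ with support $\mathbb D$, and a Borel function $\phi:\mathbb D\to\mathbb R$, with $\phi(Z)$ nondegenerate, such that for every $B$
$$(R_n,R^*_{n,1},\dots,R^*_{n,B})\Rightarrow\big(\phi(Z),\ \phi(Z+\tilde Z_1)-\phi(Z),\dots,\phi(Z+\tilde Z_B)-\phi(Z)\big),$$
where $\tilde Z_1,\tilde Z_2,\dots$ are independent copies of $Z$, independent of $Z$.

The data may be dependent, and $P$ may vary with $n$. Suppose, for instance, that $\hat\theta_n=g_n(S_n)$, that $\sqrt n(S_n-s_n)\Rightarrow Z$, and that the bootstrap is consistent for $S_n$. Suppose also that $\tau_n\{g_n(s_n+z_n/\sqrt n)-\theta_P\}\to\phi(z)$ whenever $z_n\to z$, for almost every $z$ under the laws of $Z$ and $\sqrt2Z$. The convergence in Assumption 3.1 then follows from the extended continuous mapping theorem.

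Put
$$T\equiv\phi(Z),\qquad T^*\equiv\phi(Z+\tilde Z)-\phi(Z).$$
Let $J$ be the law of $T$, let $\breve J$ be the *pooled* law of $T^*$, and let $\hat J$ be the law of $T^*$ given $Z$. The bootstrap is *consistent* if $\hat J_n(x)\to J(x)$ in probability at all continuity points of $J$.

**Assumption 3.2** (Limit function). At least one of the following holds:

(a) $\mathbb D=\mathbb R^p$ and $\phi$ is bounded on bounded sets;

(b) $\phi$ is uniformly continuous;

(c) $\phi$ is continuous and, for some $d>0$, $\phi(tz)=t^d\phi(z)$ for all $t>0$;

(d) $\mathbb D=\mathbb R^p$ and $\phi$ is semialgebraic.

Case (a) allows jumps, as in pretest and post-selection estimators. Case (b) allows Lipschitz functionals of a process at designs local to a kink. Case (c) contains Hadamard directional derivatives of first and higher order. Case (d) allows poles, as in the weak-instrument limit $z_1/(c+z_2)$.

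**THEOREM 1.** *Suppose Assumptions 3.1 and 3.2 hold. Then the following are equivalent:*

*(i) $w(\alpha)=\alpha$ for every $\alpha\in(0,1)$;*

*(ii) $\breve J=J$;*

*(iii) $\phi$ is almost surely equal to a continuous linear functional;*

*(iv) the bootstrap is consistent.*

In GPW's terms, their equation (13) on the mean of the bootstrap distribution implies, in this setting, their equation (14) on its variance. In cases (a) and (b), the proof also describes how a failure appears.

**COROLLARY 1.** *Suppose Assumptions 3.1 and 3.2(a) or 3.2(b) hold, and the bootstrap is inconsistent. Then $\inf_\alpha w(\alpha)/\alpha=0$ for at least one of the roots $R_n$ and $-R_n$.*

These results do not bound the discrepancy at any given level. For homogeneous limits of degree at least one, however, two moments of the pooled law control the entire bootstrap error. Let $W_2$ denote the quadratic Wasserstein distance, and let $D\equiv\phi(Z+\tilde Z)-\phi(Z)-\phi(\tilde Z)$.

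**THEOREM 2.** *Suppose Assumptions 3.1 and 3.2(c) hold with $d\ge1$. Then*
$$\operatorname{Var}T^*-\operatorname{Var}T=\tfrac12\operatorname{Var}D+(2^{d-1}-1)\operatorname{Var}T,\tag{1}$$
$$\mathbb E\,W_2^2(\hat J,J)\le2(\operatorname{Var}T^*-\operatorname{Var}T)+(\mathbb ET^*-\mathbb ET)^2.\tag{2}$$

The right side of (2) involves only the two laws that a Warp-Speed experiment simulates, and its constants do not depend on the dimension.

## 4. THE DIRECTION OF THE ERROR AT SLOW RATES

A functional of a $\sqrt n$-consistent statistic with a homogeneous expansion of degree $d$ converges at rate $n^{d/2}$. We now take $d<1$. Throughout, $o(1)$ refers to $\alpha\to0$, after the limit in $n$. Define
$$\kappa_d\equiv(2^{1/d}-1)^{-2}<1.$$

**THEOREM 3.** *Suppose Assumptions 3.1 and 3.2(c) hold with $0<d<1$, and $\phi$ takes both signs. Then, for some $\omega>1$,*
$$r(\alpha)=\alpha^{\kappa_d+o(1)},\qquad w(\alpha)=\alpha^{\omega+o(1)}.$$

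Thus $r(\alpha)/\alpha\to\infty$ while $w(\alpha)/\alpha\to0$. The exponent of the true error depends only on the degree.

Next consider the M-estimators of Kim and Pollard (1990). Let $\mathbb B$ be the space of continuous $z:\mathbb R^k\to\mathbb R$ with $z(0)=0$ and $z(s)=o(|s|^2)$ at infinity, normed by $\sup_s|z(s)|/(1+|s|^2)$.

**Assumption 4.1** (Cube-root limit). $\mathbb D$ is a closed subspace of $\mathbb B$, and $\mathbb E\{Z(s)-Z(u)\}^2=L(s-u)$ for a norm $L$ on $\mathbb R^k$. Moreover $\phi(z)=c\cdot\hat s(z)$, where $c\ne0$, $V$ is positive definite, and $\hat s(z)$ is a measurable choice of maximizer of $z(s)-s\cdot Vs$.

This is the form of the limit that Abrevaya and Huang (2005) obtain for the nonparametric bootstrap of maximum score.

**THEOREM 4.** *Suppose Assumptions 3.1 and 4.1 hold.*

*(i) We have $r(\alpha)\ge\alpha^{\kappa_{2/3}+o(1)}$, where $\kappa_{2/3}<0.3$, and $w(\alpha)=\alpha^{\omega+o(1)}$ for some $\omega>1$.*

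*(ii) If $k=1$, then*
$$r(\alpha)=\alpha^{1/8+o(1)},\qquad w(\alpha)=\alpha^{3+2\sqrt2+o(1)}.$$

**Remark 1.** The assumptions of Theorems 3 and 4 are unchanged when $R_n$ is replaced by $-R_n$. The reversal therefore occurs in both tails, and hence for equal-tailed intervals.

**Remark 2.** GPW's Algorithm 2 tunes a procedure by bringing reported coverage close to nominal coverage. Under Theorem 3 or 4, tuning a small nominal error by this criterion would shorten an interval that is already too short.

## 5. EXAMPLES

### 5.1. The Reversal at the 95% Level

Let $\theta_P$ be the cube root of the mean of IID data with mean zero and variance one, and use the plug-in estimator with Efron's bootstrap. Then $\tau_n=n^{1/6}$ and $\phi(z)=z^{1/3}$. Write $\Phi$ for the normal distribution function and $z_\alpha\equiv\Phi^{-1}(1-\alpha)$.

In the limit the interval misses when $2Z^{1/3}>(Z+z_\alpha)^{1/3}$, that is, when $Z>z_\alpha/7$. The equal-tailed 95% interval thus has coverage $2\Phi(0.28)-1\approx0.22$.

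On the other hand, $T^*>2(0.4)^{1/3}$ whenever $Z<-0.4$ and $Z+\tilde Z>0.4$. This event has probability
$$\int_{0.4}^\infty\{1-\Phi(u+0.4)\}\,d\Phi(u)>0.026,$$
as the lower sum with step $0.2$ on $[0.4,1.4]$ shows. By Lemma A.1 below, $w(0.025)\le P\{Z>3.2\}<0.0007$. The reported coverage exceeds $0.998$.

### 5.2. How the Experiment Can Be Fooled

In finite dimensions, the exceptions to Theorem 1 are confined to a narrow class, and that class is not empty.

**PROPOSITION 1.** *(i) Suppose Assumption 3.1 holds with $\mathbb D=\mathbb R^p$, that $\breve J=J$, and that the bootstrap is inconsistent. Then $\phi$ is unbounded on some bounded set, and $\mathbb Ee^{\lambda|T|}$ is finite for some but not all $\lambda>0$.*

*(ii) For some $p$ there is such an estimator, based on IID $N(0,I_p)$ data and Efron's bootstrap, with $w(\alpha)=\alpha$ for every $\alpha$.*

*Many parameters.* The discrepancy guaranteed in case (a) can vanish as $p$ grows. Take IID $N(0,I_p)$ data, $\theta_P=0$, and $\hat\theta_n=p^{-1}\sum_j\operatorname{sign}(\bar X_j)$, the net fraction of $p$ estimated effects that are positive. With $\tau_n=\sqrt p$ we have $\phi(z)=p^{-1/2}\sum_j\operatorname{sign}(z_j)$.

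The signs of two centered normals with correlation $\rho$ have covariance $(2/\pi)\arcsin\rho$. Hence $T$ and $T^*$ both have variance $1$, their covariance is $-1/2$, and two replicates have covariance $1/3$. As $p\to\infty$ they become jointly normal, so $w(\alpha)\to\alpha$ for every $\alpha$. The bootstrap law becomes $N(\xi,2/3)$ with $\operatorname{Var}(T-\xi)=7/3$, so $r(\alpha)\to1-\Phi(z_\alpha\sqrt{2/7})$. An interval with coverage near 71% is reported to have coverage near 95%.

*Random standard errors.* Dividing the root by a statistic with the same positive limit in the sample and the resample changes nothing above. A random limit is another matter. With $N(0,I_2)$ data, take the root $\sqrt n(\bar X_1-\mu_1)/\sigma(\bar X_2)$, where $\sigma(x)=1+\mathbf 1\{x>0\}$. Its limit $Z_1/\sigma(Z_2)$ and its bootstrap limit $\tilde Z_1/\sigma(Z_2+\tilde Z_2)$ have the same law. Yet the conditional law of the latter depends on $Z_2$.

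## NOTES

1. The opposite one-sided interval corresponds to the root $-R_n$, and an equal-tailed interval is the intersection of the two. We make no claim about percentile or symmetric intervals, or about limits driven by non-Gaussian noise, such as the heavy-tailed mean that GPW mention.

## APPENDIX: Mathematical Proofs

Assumption 3.1 is in force throughout. Let $H$ be the Cameron–Martin space of $Z$, with norm $|\cdot|_H$ (infinite off $H$) and closed unit ball $\mathcal U$. We use the following standard facts (Bogachev, 1998).

- (G1) $H$ is dense in $\mathbb D$, $\mathcal U$ is compact in $\mathbb D$, and $\mathbb Ee^{\lambda\|Z\|}<\infty$ for all $\lambda$.
- (G2) There is a linear map $h\mapsto\hat h$ from $H$ to centered normal variables such that $\mathbb Ef(h+Z)=\mathbb E[f(Z)\exp(\hat h-|h|_H^2/2)]$ for Borel $f\ge0$.
- (G3) As $\epsilon\to0$, the quantity $2\epsilon^2\log P\{\epsilon Z\in A\}$ has lower limit at least $-\inf_A|h|_H^2$ if $A$ is open, and upper limit at most $-\inf_A|h|_H^2$ if $A$ is closed. A finite infimum over a closed set is attained. The same holds for $(Z,\tilde Z)$, with $|h|_H^2+|g|_H^2$.

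**LEMMA A.1.** *(i) If $P\{T^*>x\}>\alpha$, then $w(\alpha)\le P\{T>x\}$. If $P\{T^*\ge x\}<\alpha$, then $w(\alpha)\ge P\{T\ge x\}$.*

*(ii) $P\{P(T^*\ge T\mid Z)<\alpha\}\le r(\alpha)\le P\{P(T^*>T\mid Z)\le\alpha\}$.*

**Proof.** (i) By Chebyshev's inequality, the empirical distribution function of the $K$ bootstrap roots converges in probability to $\breve J$ at its continuity points. In the first case, choose a continuity point $x'>x$ with $P\{T^*>x'\}>\alpha$. The pooled critical value exceeds $x'$ with probability tending to one, so $w(\alpha)\le P\{T\ge x'\}\le P\{T>x\}$. In the second case, choose a continuity point $x'<x$ with $P\{T^*>x'\}<\alpha$. The critical value is at most $x'$ with probability tending to one, so $w(\alpha)\ge P\{T>x'\}\ge P\{T\ge x\}$.

(ii) Let $\mu_n$ be the conditional law of $R^*_{n,1}-R_n$ given the sample, and let $\mu$ be that of $T^*-T$ given $Z$. Assumption 3.1 gives convergence of all mixed moments of the variables $\int f\,d\mu_n$, for bounded continuous $f$. Hence $\mu_n\Rightarrow\mu$ as random probability measures. The event $\{R_n>\hat q_n(1-\alpha)\}$ contains $\{\mu_n[0,\infty)<\alpha\}$ and is contained in $\{\mu_n(0,\infty)\le\alpha\}$. These conditions define an open and a closed set of measures, respectively, so the portmanteau theorem applies. ■

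The next two lemmas use the following condition, for a finite constant $C$:
$$P\{T^*>x\}\le C\,P\{T>x\}\quad\text{and}\quad P\{T^*<x\}\le C\,P\{T<x\}\qquad\text{for all }x\in\mathbb R.\tag{A.1}$$
It is symmetric in $\phi$ and $-\phi$, and it holds with $C=1$ when $\breve J=J$. Integrating against $\lambda e^{\lambda x}dx$ gives
$$\mathbb Ee^{\lambda T^*}\le C\,\mathbb Ee^{\lambda T},\qquad\lambda>0.\tag{A.2}$$

**LEMMA A.2.** *Let $\mathbb D=\mathbb R^p$, and suppose (A.1) holds.*

*(i) If $\phi$ is bounded on bounded sets, then $\mathbb Ee^{\lambda|T|}<\infty$ for all $\lambda$.*

*(ii) If $C=1$, then $\mathbb Ee^{\lambda|T|}<\infty$ for some $\lambda>0$.*

*(iii) If $\mathbb Ee^{\lambda|T|}<\infty$ for all $\lambda$, then $\phi$ is almost everywhere equal to a linear function.*

**Proof.** After a linear change of coordinates, $Z$ has the standard normal law $\gamma$. Put $Y\equiv Z+\tilde Z$. The pair $(Z,Y)$ has density $k(z,y)=\exp(z\cdot y-|z|^2/2)$ with respect to $\gamma\otimes\gamma$.

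Let $G(x)\equiv P\{|T|>x\}$ and $A_m\equiv\{|\phi|\le m\}$. For $x>0$, the events $\{|\phi(Z)|>x+m,\ Y\in A_m\}$ and $\{|\phi(Y)|>x+m,\ Z\in A_m\}$ are disjoint, and each implies $|T^*|>x$. (This splitting is familiar from the study of convolution tails; see Foss and Korshunov, 2007.) Therefore
$$C\,G(x)\ge\int_{\{|\phi|>x+m\}}F_m\,d\gamma,\qquad F_m(y)\equiv\int_{A_m}\{k(y,z)+k(z,y)\}\,\gamma(dz).\tag{A.3}$$

Fix $m_0$ with $\gamma(A_{m_0})>1/2$. Then $A_{m_0}$ meets every open half-space $\{z\cdot u>0\}$ in a set of positive measure. Applying Fatou's lemma along sequences $y$ with convergent direction shows that $F_{m_0}(y)\to\infty$ as $|y|\to\infty$.

(i) The set $\{|\phi|>x\}$ leaves every bounded set as $x\to\infty$. So for each $N$, (A.3) gives $G(x+m_0)\le G(x)/N$ for all large $x$. Thus $G$ decays faster than every exponential.

(ii) The functions $F_m$ are continuous and increase to $1+2^{-p/2}e^{|y|^2/4}$. Outside some ball, $F_m\ge F_{m_0}\ge2$ for $m\ge m_0$. On that ball, Dini's theorem applies. Hence $\inf F_m>1$ for some $m$, and (A.3) gives $G(x+m)\le G(x)/\inf F_m$ for all $x>0$.

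(iii) By (A.2),
$$\int e^{\lambda\phi(y)}\left[\int e^{z\cdot y-\lambda\phi(z)-|z|^2/2}\,\gamma(dz)\right]\gamma(dy)\le C\int e^{\lambda\phi(y)}\,\gamma(dy)<\infty.$$
The bracket is therefore at most $C$ at some point, which we write as $y=\lambda v_\lambda$. That is,
$$\int\exp\big[\lambda\{z\cdot v_\lambda-\phi(z)\}\big]\,e^{-|z|^2/2}\,\gamma(dz)\le C.\tag{A.4}$$

Let $\lambda\to\infty$. If $|v_\lambda|\to\infty$ along a sequence with $v_\lambda/|v_\lambda|\to u$, the integrand tends to infinity on $\{z\cdot u>0\}$, contrary to Fatou's lemma. So $v_\lambda\to v$ along some sequence. The integrand then tends to infinity on $\{z\cdot v>\phi(z)\}$, so this set is null. Thus $\phi(z)\ge z\cdot v$ almost everywhere.

The same argument applied to $-\phi$ gives $\phi(z)\le z\cdot\tilde v$ almost everywhere, for some $\tilde v$. Then $z\cdot(\tilde v-v)\ge0$ almost everywhere, which forces $\tilde v=v$. ■

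**LEMMA A.3.** *If $\phi$ is uniformly continuous and (A.1) holds, then $\phi$ is linear.*

**Proof.** Uniform continuity implies at most linear growth, so $M(\lambda)\equiv\mathbb Ee^{\lambda T}$ is finite by (G1). For $\lambda>0$, define a linear functional on $H$ by
$$\ell_\lambda(h)\equiv\frac{\mathbb E[\hat h\,e^{\lambda T}]}{\lambda M(\lambda)}.$$
By (G2) and Jensen's inequality under the weight $e^{\lambda T}/M(\lambda)$,
$$\mathbb Ee^{\lambda\phi(h+\tilde Z)}\ge M(\lambda)\exp\{\lambda\ell_\lambda(h)-|h|_H^2/2\}.$$

Fix $h\in H$ and $\eta>0$. Choose $\delta>0$ so that $\phi$ varies by at most $\eta$ over distances up to $\delta$. The event $\{\|Z-h\|\le\delta\}$ has probability $\rho>0$, and on it $T^*\ge\phi(h+\tilde Z)-\phi(h)-2\eta$. Hence (A.2) yields
$$C\ge\rho\exp\big[\lambda\{\ell_\lambda(h)-\phi(h)-2\eta\}-|h|_H^2/2\big].$$
It follows that $\limsup_{\lambda\to\infty}\ell_\lambda(h)\le\phi(h)$.

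Because each $\ell_\lambda$ is linear, $\phi(h_1)+\phi(h_2)+\phi(h_3)\ge0$ whenever $h_1+h_2+h_3=0$ in $H$. The same is true of $-\phi$, so equality holds, and $\phi$ is additive on $H$. Continuity and the density of $H$ finish the proof. ■

The last lemma treats the two kinds of slow-rate limit together. Let $0<d<1$, and suppose there are real functions $\phi_-\le\phi\le\phi_+$ with the following properties.

- (S1) $\phi_-$ is lower semicontinuous and $\phi_+$ is upper semicontinuous.
- (S2) For each $t>0$ there is a linear homeomorphism $S_t$ of $\mathbb D$ with $S_tZ\overset d=tZ$ and $\phi_\pm\circ S_t=t^d\phi_\pm$.
- (S3) For $h\in H$ and $\eta>0$, there are $h',h''$ within $H$-distance $\eta$ of $h$ such that $\phi_-(h')>\phi_+(h)-\eta$ and $\phi_+(h'')<\phi_-(h)+\eta$.
- (S4) On $H$, $\phi_+$ takes a positive value and $\phi_-$ takes a negative value.

Property (S2) implies $|S_th|_H=t|h|_H$ and $\phi_\pm(0)=0$. By (G3), the following minima are attained and are positive:
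$$I\equiv\min\{|h|_H^2:\phi_+(h)\ge1\},\qquad\breve I\equiv\min\{|h|_H^2+|g|_H^2:\phi_+(h+g)-\phi_-(h)\ge1\}.$$

**LEMMA A.4.** *Suppose (S1)–(S4) hold.*

*(i) We have $\breve I<I$, $\breve J\ne J$, and $w(\alpha)=\alpha^{I/\breve I+o(1)}$.*

*(ii) If $h\in H$ and $\phi_+(h+g)<2\phi_+(h)$ for all $g\in\mathcal U$, then $r(\alpha)\ge\alpha^{|h|_H^2+o(1)}$. In particular, $r(\alpha)\ge\alpha^{\kappa_d+o(1)}$.*

*(iii) Let $0<\kappa\le1$. Suppose that for each $h$ with $|h|_H^2<\kappa$ and $\phi_+(h)>0$ there is $g$ with $|g|_H<1$ and $\phi_+(h+g)>2\phi_+(h)$. Then $r(\alpha)\le\alpha^{\kappa+o(1)}$.*

**Proof.** (i) With $\epsilon=x^{-1/d}$, (S2) gives
$$P\{\phi_-(\epsilon Z)>1\}\le P\{T>x\}\le P\{T\ge x\}\le P\{\phi_+(\epsilon Z)\ge1\}.$$
The set $\{\phi_->1\}$ is open and $\{\phi_+\ge1\}$ is closed. The infimum of $|h|_H^2$ over the open set is also $I$: apply $S_t$, with $t$ slightly above one, to a minimizer, and then use (S3). By (G3), both tail probabilities of $T$ equal $\exp\{-(I+o(1))x^{2/d}/2\}$ as $x\to\infty$.

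The same argument applies to $T^*$ with $\breve I$. Here (S3) is used to perturb $h$ and $h+g$ separately. Applying Lemma A.1(i) with $\breve Ix^{2/d}/2=(1\pm\eta)\log(1/\alpha)$, and letting $\eta\downarrow0$, gives the formula for $w$.

Now let $h_0$ attain $I$, and take $u\in H$ with $\phi_-(u)=-c<0$. Put $h=S_\delta u$ and $g=h_0-h$. Then
$$|h|_H^2+|g|_H^2=I+O(\delta),\qquad\phi_+(h+g)-\phi_-(h)\ge1+c\delta^d.$$
Rescaling gives $\breve I\le(I+O(\delta))(1+c\delta^d)^{-2/d}$. Since $d<1$, this is less than $I$ for small $\delta$. The tails of $T$ and $T^*$ therefore differ.

For the remaining parts, define $\epsilon$ by $\alpha=\exp\{-1/(2\epsilon^2)\}$. Note that $T^*\ge T$ means $\phi(Z+\tilde Z)\ge2\phi(Z)$.

(ii) The function $z\mapsto\max_{g\in\mathcal U}\phi_+(z+g)$ is upper semicontinuous. By (S3), after an arbitrarily small change in $h$, we may assume $\phi_+(h+g)<2\phi_-(h)$ for all $g\in\mathcal U$. By (S1) and compactness, there is $\delta>0$ such that
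$$\phi_+(z+\tilde z)<2\phi_-(z)\quad\text{whenever }\|z-h\|<\delta\text{ and }\operatorname{dist}(\tilde z,\mathcal U)<\delta.$$
On the event $\{\|S_\epsilon Z-h\|<\delta\}$, (S2) therefore gives
$$P(T^*\ge T\mid Z)\le P\{\operatorname{dist}(\epsilon\tilde Z,\mathcal U)\ge\delta\}.$$
The set on the right is closed and disjoint from $\mathcal U$, so by (G3) its probability is less than $\alpha$ for small $\alpha$. The event itself has probability at least $\alpha^{|h|_H^2+o(1)}$. Now apply Lemma A.1(ii).

For the particular case, let $h_1$ maximize $\phi_+$ on $\mathcal U$, with value $M>0$. By scaling, $\phi_+(f)\le M|f|_H^d$ for all $f\in H$. Take $h=S_th_1$ with $t>\sqrt{\kappa_d}$. For $g\in\mathcal U$,
$$\phi_+(h+g)\le M(t+1)^d<2Mt^d=2\phi_+(h).$$
Let $t\downarrow\sqrt{\kappa_d}$.

(iii) A suitable $g$ also exists when $|h|_H^2<\kappa$ and $\phi_+(h)\le0$, namely $g=S_\delta h_1-h$ with $\delta$ small. Fix $\rho>0$ with $\rho^2<\kappa$. By (S3), for each $h\in\rho\,\mathcal U$ we can choose $g$ with $|g|_H<1$ and $\phi_-(h+g)>2\phi_+(h)$. This inequality persists on a product $O_h\times O_g$ of open neighborhoods.

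By (G3), $P\{\epsilon\tilde Z\in O_g\}>\alpha$ for small $\alpha$. For such $\alpha$, the event $S_\epsilon Z\in O_h$ implies $P(T^*>T\mid Z)>\alpha$. Finitely many sets $O_h$ cover $\rho\,\mathcal U$; call their union $O$. By Lemma A.1(ii) and (G3),
$$r(\alpha)\le P\{\epsilon Z\notin O\}\le\alpha^{\rho^2}$$
for small $\alpha$. Let $\rho^2\uparrow\kappa$. ■

**Proof of Theorem 1.** If (iii) holds, $J=\breve J$ is a nondegenerate normal law, and Lemma A.1(i) gives (i). Also, two replicates are independent in the limit, so $\mathbb E\hat J_n(x)\to J(x)$ and $\mathbb E\hat J_n(x)^2\to J(x)^2$. This gives (iv). Bounded convergence shows that (iv) implies (ii).

If (ii) fails, $P\{T>x\}$ and $P\{T^*>x\}$ differ at some common continuity point $x$. For $\alpha$ strictly between them, Lemma A.1(i) gives $w(\alpha)\ne\alpha$. So (i) implies (ii).

It remains to show that (ii) implies (iii). Case (a) follows from Lemma A.2(i) and (iii), and case (b) from Lemma A.3.

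Consider case (c) with $d\ge1$. Theorem 2, proved independently below, forces $d=1$ and $\operatorname{Var}D=0$. Also $\mathbb ED=\mathbb ET^*-\mathbb ET=0$. So $D=0$ almost surely. By continuity and full support, $\phi$ is additive and hence linear.

Consider case (c) with $d<1$; we show that (ii) cannot hold. If $\phi$ takes both signs, then (S1)–(S4) hold with $\phi_\pm=\phi$ and $S_tz=tz$, and Lemma A.4(i) gives $\breve J\ne J$. Otherwise $T$ has one sign. Take $u$ with $\phi(u)\ne0$. Near $(Z,\tilde Z)=(0,u)$ and $(Z,\tilde Z)=(u,-u)$, the variable $T^*$ has opposite signs, so again $\breve J\ne J$.

In case (d), suppose $\phi$ is not essentially bounded on some ball. For every $x$, the part of that ball where $|\phi|>x$ is a semialgebraic set of positive measure, and so has interior points. Its inradius is a positive semialgebraic function of $x$. Such a function is bounded below by a negative power of $x$ for large $x$ (Bochnak, Coste, and Roy, 1998, Sect. 2.6). The same is then true of $P\{|T|>x\}$, contrary to Lemma A.2(ii). Thus, after a change on a null set, case (a) applies. ■

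**Proof of Corollary 1.** By Theorem 1, $\phi$ is not almost surely linear. By Lemmas A.2 and A.3, condition (A.1) fails for every $C$. So for one of the two roots, and for arbitrarily large $C$, there is an $x$ with $P\{T^*>x\}>C\,P\{T>x\}$. For $\alpha$ strictly between these two numbers, Lemma A.1(i) gives $w(\alpha)<\alpha/C$. ■

**Proof of Theorem 2.** Continuity at zero and homogeneity give $|\phi(z)|\le C\|z\|^d$, so all moments are finite. Let $v=\operatorname{Var}T$, and let $c$ be the covariance of $\phi(Z+\tilde Z)$ with $\phi(Z)$. By symmetry, $c$ is also its covariance with $\phi(\tilde Z)$. Since $Z+\tilde Z\overset d=\sqrt2Z$, we have $\operatorname{Var}\phi(Z+\tilde Z)=2^dv$. Hence
$$\operatorname{Var}T^*=(2^d+1)v-2c,\qquad\operatorname{Var}D=(2^d+2)v-4c,$$
and (1) follows.

Given $Z$, the pair $(T^*,\phi(\tilde Z))$ is a coupling of $\hat J$ and $J$, with difference $D$. So
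$$\mathbb EW_2^2(\hat J,J)\le\mathbb ED^2=\operatorname{Var}D+(\mathbb ET^*-\mathbb ET)^2,$$
and (2) follows from (1). ■

**Proof of Theorem 3.** Apply Lemma A.4 with $\phi_\pm=\phi$ and $S_tz=tz$. Only the hypothesis of part (iii) needs checking. If $|h|_H^2<\kappa_d$ and $\phi(h)>0$, take $g=th/|h|_H$ with $t<1$ close to one. Then $\phi(h+g)=(1+t/|h|_H)^d\phi(h)>2\phi(h)$. ■

**Proof of Theorem 4.** (i) Let $\mathcal A(z)$ be the nonempty compact set of maximizers of $z(s)-s\cdot Vs$. Let $\phi_+(z)$ and $\phi_-(z)$ be the largest and smallest values of $c\cdot s$ on $\mathcal A(z)$. If $z_j\to z$ in $\mathbb B$, then points of $\mathcal A(z_j)$ remain bounded and their limit points lie in $\mathcal A(z)$. This gives (S1). The maps
$$S_tz(s)=t^{4/3}z(t^{-2/3}s)$$
satisfy (S2) with $d=2/3$.

Next we show that $\mathbb D$ contains all linear functions. The space $H$ contains
$$s\mapsto\operatorname{Cov}\{Z(s),Z(Nu)-Z(-Nu)\}=\tfrac12\{L(Nu+s)-L(Nu-s)\}.$$
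This function is bounded in absolute value by $L(s)$. If $L$ is differentiable at $u$, it converges to $\nabla L(u)\cdot s$ as $N\to\infty$, uniformly on compact sets and hence in $\mathbb B$. These gradients span $\mathbb R^k$, since otherwise $L$ would be constant along some line through the origin.

The linear functions $z(s)=\pm2c\cdot Vs$ have the unique maximizers $\pm c$. With (S1) and the density of $H$, this gives (S4).

For (S3), fix $h\in H$, and choose $\ell\in H$ with $|\ell(s)-c\cdot s|<\eta/3$ on $\mathcal A(h)$. If $s_\delta\in\mathcal A(h+\delta\ell)$ with $\delta>0$, then $\ell(s_\delta)\ge\max_{\mathcal A(h)}\ell$. As $\delta\downarrow0$, every limit point $s$ of $s_\delta$ lies in $\mathcal A(h)$, and so satisfies $c\cdot s\ge\phi_+(h)-2\eta/3$. Thus $h'=h+\delta\ell$ works for small $\delta$, and likewise $h''=h-\delta\ell$. Part (i) now follows from Lemma A.4.

(ii) Rescaling and reflecting $s$ multiplies all limiting roots by a common constant. We may therefore take $Z$ to be standard two-sided Brownian motion and $V=c=1$. Then $|h|_H^2=\int\dot h^2$.

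Suppose $f\in H$, $y\in\mathcal A(f)$, and $0\le x<y$. With $F(s)=f(s)-s^2$, integration by parts gives
$$\int_x^y2s\{\dot f(s)-2s\}\,ds=2x\{F(y)-F(x)\}+2\int_x^y\{F(y)-F(s)\}\,ds\ge0.\tag{A.5}$$
Taking $x=0$ and using the Cauchy–Schwarz inequality,
$$\int_0^y\dot f^2\ge\tfrac43y^3.\tag{A.6}$$
Equality holds for $\dot f=2s\,\mathbf 1_{[0,y]}$, and the mirror statement holds for negative maximizers. So $I=4/3$, in agreement with the tail of Chernoff's law found by Groeneboom (1989).

*The reported error.* Suppose $\phi_+(h+g)-\phi_-(h)\ge1$. Put $u=\max\{-\phi_-(h),0\}$ and $v=\max\{\phi_+(h+g),0\}$, so that $u+v\ge1$. By (A.6),
$$|h|_H^2+|g|_H^2\ge\int_{-u}^0\dot h^2+\tfrac12\int_0^v(\dot h+\dot g)^2\ge\tfrac43\big(u^3+\tfrac12v^3\big)\ge\tfrac43(1+\sqrt2)^{-2}.$$
The last expression is the minimum over $u+v\ge1$, attained at $u=(1+\sqrt2)^{-1}$ and $v=\sqrt2u$. For these values, take $\dot h=2s$ on $[-u,0]$ and $\dot h=\dot g=s$ on $[0,v]$, with both derivatives zero elsewhere. Then $-u\in\mathcal A(h)$ and $v\in\mathcal A(h+g)$, and equality holds throughout. Hence $I/\breve I=(1+\sqrt2)^2=3+2\sqrt2$.

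*Lower bound on the true error.* Let $\dot h_0$ equal $2s$ on $[0,1]$, $-2s/7$ on $[1,2]$, and zero elsewhere. Then $\phi_+(h_0)=1$ and $|h_0|_H^2=32/21$.

Suppose $y\in\mathcal A(h_0+g)$ with $y\ge2$. Put $A=\int_1^24s^2ds=28/3$ and $A'=\int_2^y4s^2ds$. By (A.5) with $x=1$,
$$\int_1^y2s\,\dot g(s)\,ds\ge\tfrac87A+A'.$$
The Cauchy–Schwarz inequality then gives
$$|g|_H^2\ge\frac{(\frac87A+A')^2}{A+A'}\ge\frac{64}{49}A=\frac{256}{21}=8|h_0|_H^2.$$
By scaling, $h=S_th_0$ satisfies the hypothesis of Lemma A.4(ii) whenever $|h|_H^2>1/8$. So $r(\alpha)\ge\alpha^{1/8+o(1)}$.

*Upper bound on the true error.* Let $|h|_H^2<1/8$ and $x=\phi_+(h)>0$. For $y>2x$, put $\dot g=(2s-\dot h)\mathbf 1_{[x,y]}$. The criterion $h(s)+g(s)-s^2$ is unchanged to the left of $x$ and is constant on $[x,y]$. Hence $\phi_+(h+g)\ge y>2\phi_+(h)$. By (A.6),
$$\lim_{y\downarrow2x}|g|_H\le\Big(\tfrac{28}3x^3\Big)^{1/2}+\Big(\int_x^{2x}\dot h^2\Big)^{1/2}\le\sqrt7\Big(\int_0^x\dot h^2\Big)^{1/2}+\Big(\int_x^{2x}\dot h^2\Big)^{1/2}\le\sqrt8\,|h|_H<1.$$
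Lemma A.4(iii) gives $r(\alpha)\le\alpha^{1/8+o(1)}$. ■

**Proof of Proposition 1.** Part (i) follows from Lemma A.2, since an almost surely linear $\phi$ makes the bootstrap consistent.

For (ii), write $z=(z_0,z_1,z_2,z_3,\zeta)$ with $\zeta\in\mathbb R^m$. Let $Z$ be standard normal and $Y=Z+\tilde Z$. Put
$$A=\{|\zeta|^2\le3m/2\},\qquad\epsilon=P\{Z\notin A\},\qquad\delta=P\{Z\notin A\text{ or }Y\in A\}.$$
Then $\epsilon\le\delta\to0$ as $m\to\infty$. Let $v(z)\in[0,1)$ be the polar angle of $(z_2,z_3)$ divided by $2\pi$. The pair $(v(Z),v(Y))$ has uniform marginals. Its joint density is bounded by a constant not depending on $m$, as one sees by integrating out the radii in a nonsingular normal density.

For a law $\nu$ on $\{0,1,2,\dots\}$, put $\eta=\min(\epsilon,\nu\{1\})$. Let $\tilde\nu$ be obtained from $\nu$ by removing mass $\eta$ from the point $1$ and renormalizing. Let $N(z)$ be the $v(z)$-quantile of $\tilde\nu$ for $z\in A$, and let $N(z)=1$ otherwise. Define $\psi(z)=\operatorname{sign}(z_1)N(z)$, and let $\Psi(\nu)$ be the law of $|\psi(Y)-\psi(Z)|$. We look for a fixed point of $\Psi$.

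The signs of $Z_1$ and $Y_1$ agree with probability $3/4$, independently of the other coordinates. Hence
$$\Psi(\nu)=(1-\delta)\,\tilde\nu\Pi+\delta\nu'.\tag{A.7}$$
Here $\Pi$ is the Markov kernel that moves $j$ to $|j-1|$ with probability $3/4$ and to $j+1$ with probability $1/4$. The law $\nu'$ is that of $|\psi(Y)-\psi(Z)|$ given that $Z\notin A$ or $Y\in A$.

Let $\mathfrak m(\nu)=\sum_j3^{j/2}\nu\{j\}$. The set $\mathcal C$ of laws with $\mathfrak m(\nu)\le10$ is convex and compact in $\ell^1$. For $\nu\in\mathcal C$,
$$\mathfrak m(\tilde\nu)\le\frac{10}{1-\delta},\qquad\mathfrak m(\tilde\nu\Pi)\le\frac{\sqrt3}2\,\mathfrak m(\tilde\nu)+1.$$
Since $|\psi(Y)-\psi(Z)|\le N(Y)+N(Z)$, the density bound shows that $\mathfrak m(\nu')$ is bounded uniformly over $\nu\in\mathcal C$ and large $m$. So $\mathfrak m(\Psi(\nu))\le5\sqrt3+1+O(\delta)\le10$ for large $m$.

The map $\Psi$ is continuous, because quantile functions of convergent laws converge almost everywhere. By Schauder's theorem it has a fixed point $\nu_m\in\mathcal C$. By (A.7), every limit point of $\nu_m$ is invariant for the irreducible kernel $\Pi$, and so gives positive mass to $1$. We can therefore fix $m$ with $\nu_m\{1\}>\epsilon$.

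For this $m$ and $\nu=\nu_m$ we have $\eta=\epsilon$, so $N(Z)$ has law $\nu_m$. Thus $|\psi(Z)|$ and $|\psi(Y)-\psi(Z)|$ have the same law. Both $\psi(Z)$ and $\psi(Y)-\psi(Z)$ are symmetric, so they too have the same law.

Set $\phi(z)=z_0+\psi(z)$, $\hat\theta_n=n^{-1/2}\phi(\sqrt n\bar X)$, $\theta_P=0$, and $\tau_n=\sqrt n$. The function $\phi$ is continuous almost everywhere, so Assumption 3.1 holds. We have $\breve J=J$, and this distribution function is continuous and strictly increasing. By Lemma A.1(i), $w(\alpha)=\alpha$ for all $\alpha$.

If the bootstrap were consistent, then $\hat J=J$ almost surely, and so $\mathbb E(T^*\mid Z)=\mathbb ET=0$. This says that $\psi(z)=\mathbb E\psi(z+\tilde Z)$ almost everywhere. The right side is continuous in $z$, because $\psi(Z)$ is square integrable. The left side is integer valued and takes each of the values $\pm1$ with positive probability. This is impossible, so the bootstrap is inconsistent. ■
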